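\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\hM{\hat M}
\def\hg{\hat g}
\def\R{\mathbb R}
\def\Sp{\mathbb S}
\def\cR{\mathcal R}
\def\cB{\mathcal B}
\def\D{\mathscr D}
\def\sL{\mathscr L}
\def\sV{\mathscr V}
\def\so{\mathfrak{so}}
\def\fg{\mathfrak g}
\def\fh{\mathfrak h}
\def\ft{\mathfrak t}
\def\Id{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Rolling against a manifold of higher dimension]{The analytic Riemannian manifolds on which a manifold of lower dimension can roll controllably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\hM,\hg)$ be a connected real analytic Riemannian manifold of dimension $m\geq3$. We prove that some manifold of lower dimension rolls controllably against $\hM$, without slipping or spinning, if and only if none of the following occurs: $\hM$ contains a piece of totally geodesic hypersurface; an open subset of $\hM$ is a twisted product; an open subset of $\hM$ carries a metric which has the same unparametrized geodesics as $\hg$ and is not proportional to it; $\hM$ is locally symmetric of rank at least two. When none occurs, all but finitely many simply connected space forms of dimension $m-1$ roll controllably against $\hM$, and so does a generic metric on any connected manifold of that dimension. The main step is an analogue of the Berger--Simons theorem for the parallel transport of a hyperplane along the curves which remain tangent to it.
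\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is about the rolling, without slipping or spinning, of a Riemannian manifold $(M,g)$ of dimension $n$ against a Riemannian manifold $(\hM,\hg)$ of dimension $m>n$. A state is a linear isometric embedding of a tangent space of $M$ into a tangent space of $\hM$. The admissible motions are the curves tangent to a distribution $\D_R$ of rank $n$ on the space $Q$ of states. The basic problem is to decide from the geometry whether any two states can be joined by such a motion, that is, whether the system is completely controllable.

For manifolds of equal dimensions, the problem is solved for surfaces in \cite{AS} and in dimension three in \cite{CK3}. Sufficient conditions in higher dimensions are given in \cite{Grong}. When one of the manifolds is a space form, controllability is a question of holonomy \cite{CK2,CGKM}.

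The model for different dimensions was developed by Mortada, Kokkonen and Chitour \cite{MKC}. They showed that holonomy and totally geodesic submanifolds of $\hM$ can obstruct controllability, and they settled the case $(n,m)=(3,2)$. The case $n<m$ has an additional difficulty: the contact point can move in $\hM$ only along an $n$-plane, which is itself part of the state. Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW} studied $(n,m)=(2,3)$. They described the orbits of dimensions $2$ and $5$ and some of dimension $7$, and found totally geodesic surfaces, products and warped products behind them. Their work is our starting point. It leaves open whether other geometric structures on $\hM$ obstruct controllability, even for $m=3$.

We determine, in every dimension $m\geq3$ and for analytic $\hg$, all the obstructions that are due to $\hM$ alone. No manifold of lower dimension rolls controllably against $\hM$ if and only if some open subset of $\hM$ contains a totally geodesic hypersurface, is a twisted product, has a non-proportional metric with the same unparametrized geodesics, or is locally symmetric of rank at least two. The third structure is the one studied by Dini and Levi-Civita. It implies, for instance, that nothing of lower dimension rolls controllably on an ellipsoid. If $\hM$ has none of the four structures, then controllability holds for all but finitely many simply connected space forms of dimension $m-1$, and for a generic metric on any manifold of dimension $m-1$.

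The proof rests on the motion of the contact hyperplane, which is parallel transported along curves tangent to it. The integral manifolds of this system are the totally geodesic hypersurfaces. They have been studied in the Grassmann bundle in, for example, \cite{Tsukada,FFL}, and they do not exist for generic metrics \cite{MW,LP}. We have to deal with non open orbits of every dimension. If all curves were allowed, the theorems of de Rham and Berger--Simons \cite{Simons} would leave only products and symmetric spaces. In our setting the fibre of an orbit over a point of $\hM$ need not be homogeneous. We study it as a submanifold of the unit sphere, in the spirit of the approach to holonomy in \cite{BCO}. The symmetry of the curvature operator forces the fibre to lie in a hyperplane, to be a quadric, or to satisfy a condition to which Simons' theorem applies.

We do not determine, for a given $\hM$ free of the four structures, the exceptional manifolds $M$ which fail to roll controllably. They can exist, see Remark~\ref{re:ex}. We also do not treat metrics $\hg$ which are merely smooth.

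Sections~\ref{s:not} and~\ref{s:roll} fix the notations and the control systems. The main result, Theorem~\ref{main}, is stated in Section~\ref{s:main}. The fibres of a non open orbit are studied in Section~\ref{s:fib}, and the four structures are derived in Section~\ref{s:geo}. Section~\ref{s:con} produces controllable rollings. The Appendix contains the longer computations.

\section{Notations}\label{s:not}

The manifolds $M$ and $\hM$ are connected, and they are not assumed to be complete or oriented. The manifold $(\hM,\hg)$ is real analytic, while $(M,g)$ is only smooth. Open sets are non-empty.

An \emph{orbit} of a distribution is the set of points which can be reached from a given point by curves tangent to it. The distribution is \emph{completely controllable} if it has only one orbit. An orbit is open if the distribution is bracket generating at one of its points. For an analytic distribution, the orbits are analytic immersed submanifolds whose tangent spaces are spanned by the iterated Lie brackets \cite{Nagano,Sussmann}. On a connected manifold, such a distribution is therefore completely controllable if and only if it is bracket generating everywhere. This fails as soon as it is tangent to some submanifold of positive codimension.

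Let $V$ be a Euclidean space with unit sphere $\Sp(V)$. We identify $\Lambda^2V$ with $\so(V)$ by
\[
(X\wedge X')Z=\ip{X,Z}X'-\ip{X',Z}X,
\]
so that $\ip{\theta X,X'}=\ip{\theta,X\wedge X'}$. A \emph{curvature operator} is a symmetric endomorphism $\cR$ of $\Lambda^2V$ such that
\[
R(X_1,X_2,X_3,X_4):=\ip{\cR(X_1\wedge X_2),X_3\wedge X_4}
\]
satisfies the first Bianchi identity. The sign is chosen so that constant curvature $\kappa$ means $\cR=\kappa\,\Id$. We write $\ip{\cdot,\cdot}$, $\nabla$ and $\cR$ for the metric, the connection and the curvature operator of $\hM$, and $\cR^M$ for the curvature operator of $M$.

\section{Rolling Motion as a Control System}\label{s:roll}

\subsection{The State Space $Q$}

Let $2\leq n<m$. Following \cite{MKC}, the state space $Q$ consists of the triples $(x,\hat x;\iota)$, where $\iota:T_xM\to T_{\hat x}\hM$ is a linear isometric embedding. It is connected. A curve in $Q$ is a \emph{rolling curve} if $\iota\dot x=\dot{\hat x}$ and $\iota$ maps parallel fields along $x(\cdot)$ to parallel fields along $\hat x(\cdot)$. These are the curves tangent to a distribution $\D_R$. We say that $M$ \emph{rolls controllably} against $\hM$ if $\D_R$ is completely controllable.

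\subsection{The Motion of the Contact Plane}

Let $G_n$ be the bundle of $n$-planes tangent to $\hM$. Its distribution $\D_n$ assigns to $P\in G_n$ the horizontal lift of $P$. Thus a curve is tangent to $\D_n$ if the plane is parallel along the base curve and contains its velocity.

The surjection $Q\to G_n$, $(x,\hat x;\iota)\mapsto\iota(T_xM)$, maps rolling curves to curves tangent to $\D_n$. Hence $\D_n$ is completely controllable whenever $\D_R$ is. If $M$ is complete, every curve tangent to $\D_n$ lifts, by development, to a rolling curve starting at any state above its initial point.

For $n=m-1$ we also work on the unit tangent bundle $\Sp\hM$, which is a double cover of $G_{m-1}$. The lifted distribution $\D$ assigns to $z$ the horizontal lift of $z^\perp$.

\subsection{Lie Brackets}\label{ss:br}

Let $X,X'$ be local maps from $\Sp\hM$ to $T\hM$ with $X(z),X'(z)\in z^\perp$. The bracket of their horizontal lifts has vertical part $\cR(X\wedge X')z$. Its horizontal part is orthogonal to $z$, because $z$ is parallel along horizontal curves. Therefore
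\begin{equation}\label{e:vert}
\text{the vertical vectors $\cR(X\wedge X')z$, $X,X'\perp z$, are tangent to the $\D$-orbit of $z$.}
\end{equation}

On the orthonormal frame bundle $O(M)$, let $E_v$, $v\in\R^n$, be the standard horizontal fields and $\theta^*$, $\theta\in\so(n)$, the fundamental vertical fields. For constant $v$ and functions $w,\theta$ on $O(M)$, the structure equations \cite{KN} give
\begin{equation}\label{e:str}
[E_v,E_w+\theta^*]=E_{E_vw-\theta v}+\big(E_v\theta+\cR^M(v\wedge w)\big)^*.
\end{equation}
The corresponding fields on $O(\hM)$ carry a hat.

Let $n=m-1$. The map $(p,\hat p)\mapsto\hat p|_{\R^n}\circ p^{-1}$ is a submersion of $O(M)\times O(\hM)$ onto $Q$. The preimage of $\D_R$ is spanned by
\[
\sL_v=E_v+\hat E_v,\qquad \sV_\theta=\theta^*+\hat\theta^*,\qquad v\in\R^n,\ \theta\in\so(n).
\]
In the same way, these $\hat E_v$ and $\hat\theta^*$ span the preimage of $\D_{m-1}$ in $O(\hM)$. A distribution is bracket generating at a point exactly when its preimage is bracket generating at a point above it.

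\section{Rolling against Riemannian Manifolds of Higher Dimension}\label{s:main}

\subsection{Preliminaries}

A \emph{twisted product} is a manifold $(N_1\times N_2,\,g_1+f^2g_2)$, where $(N_i,g_i)$ are Riemannian manifolds of positive dimension and $f$ is a positive function on $N_1\times N_2$. Locally, such a structure is the same as a totally geodesic foliation whose orthogonal distribution is integrable with totally umbilic leaves \cite{PR}. Equivalently, there are a distribution $\cB$ with $0<\operatorname{rk}\cB<m$ and a linear form $\lambda$ on $\cB$ such that
\begin{equation}\label{e:tw}
\nabla_Xw-\lambda(w)X\in\cB\qquad\text{for all sections $w$ of $\cB$ and all vectors $X$.}
\end{equation}

A \emph{Benenti tensor} is a field $L$ of symmetric endomorphisms such that, for some one-form $\lambda$,
\begin{equation}\label{e:ben}
\ip{(\nabla_XL)Z,Z}=2\lambda(Z)\ip{X,Z}\qquad\text{for all }X,Z.
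\end{equation}
Locally, adding a constant multiple of $\Id$ makes $L$ positive definite. By a theorem of Sinyukov, the metrics with the same unparametrized geodesics as $\hg$ are exactly the metrics $(\det L)^{-1}\hg(L^{-1}\cdot,\cdot)$ with $L$ a positive definite Benenti tensor, see \cite{BM}.

We shall use three further classical results.

\smallskip
\noindent\emph{Berwald's theorem} \cite{NS}. A connected hypersurface of dimension at least two in an affine space, which has nondegenerate second fundamental form and third order contact with a quadric at each point (that is, vanishing cubic form), lies on a quadric.

\smallskip
\noindent\emph{Simons' theorem} \cite{Simons,BCO}. Let $\fg\subset\so(V)$ be a subalgebra. The images of the curvature operators with values in $\fg$ span an ideal. This ideal is a direct sum of algebras $\fh_i\subset\so(V_i)$, which act irreducibly on mutually orthogonal subspaces $V_i$. The connected group of each $\fh_i$ is transitive on $\Sp(V_i)$ or is the isotropy group of an irreducible symmetric space. Also, a locally irreducible manifold whose restricted holonomy group is not transitive on the unit sphere is locally symmetric of rank at least two.

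\smallskip
\noindent\emph{Steinberg's theorem} \cite[Theorem 5.1.4]{GP}. If a finite reflection group acts irreducibly and non-trivially on $\ft$, then the modules $\Lambda^j\ft$, $0\le j\le\dim\ft$, are absolutely irreducible and pairwise non-isomorphic.

\subsection{Main Results}

Consider the following four conditions on $\hM$.
\begin{itemize}
\item[(O1)] $\hM$ contains a totally geodesic hypersurface, not necessarily complete.
\item[(O2)] An open subset of $\hM$ is isometric to a twisted product.
\item[(O3)] An open subset of $\hM$ carries a Benenti tensor which is not everywhere a multiple of $\Id$. Equivalently, an open subset carries a metric which has the same unparametrized geodesics as $\hg$ and is not proportional to it.
\item[(O4)] $\hM$ is locally symmetric of rank at least two.
\end{itemize}

\begin{theorem}\label{main}
Let $(\hM,\hg)$ be a connected real analytic Riemannian manifold of dimension $m\geq3$. The following assertions are equivalent.
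\begin{itemize}
\item[(i)] Some Riemannian manifold $M$ with $2\leq\dim M<m$ rolls controllably against $\hM$.
\item[(ii)] For all but finitely many $\kappa\in\R$, the complete simply connected manifold of dimension $m-1$ and constant curvature $\kappa$ rolls controllably against $\hM$.
\item[(iii)] On every connected manifold of dimension $m-1$, the metrics which roll controllably against $\hM$ form a residual set in the compact-open $C^\infty$ topology.
\item[(iv)] The distribution $\D_{m-1}$ is completely controllable.
\item[(v)] None of the conditions {\rm(O1)--(O4)} holds.
\end{itemize}
If these assertions hold and $\hM$ is compact, the set in {\rm(iii)} contains a dense open set.
\end{theorem}

The implication (v)$\Rightarrow$(iv) is the main one. It follows from Propositions~\ref{p:alg}, \ref{p:A}, \ref{p:B} and~\ref{p:C}. Proposition~\ref{p:conv} gives (i)$\Rightarrow$(v). Propositions~\ref{p:sf} and~\ref{p:gen} show that (iv) implies (ii), (iii) and the last assertion. Clearly each of (ii) and (iii) implies (i).

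\begin{remark}\label{re:ex}
(a) On an ellipsoid $\{\ip{Gx,x}=1\}\subset\R^{m+1}$, a curve tangent to $\D$ satisfies $\dot x\perp z$ and $\dot z\in\R\,Gx$. Hence $\ip{G^{-1}z,z}-\ip{x,z}^2$ is constant along it. For a non-round ellipsoid this is an instance of (O3). The relation between such tensors and the integrals of the geodesic flow is due to Matveev and Topalov \cite{MT}.

(b) Let $\hM=\mathbb{CP}^l$, $l\geq2$, with complex structure $I$. By \eqref{e:vert} with $X'=IX$, the vertical field $Iz$ is tangent to the orbits of $\D$. Its bracket with the horizontal lift of $Iz$ is the horizontal lift of $-z$. So the orbits are tangent to all horizontal vectors, and (iv) holds because the holonomy is transitive on the sphere. However, $\R^{2l-1}$ does not roll controllably, since $\pm\iota^{-1}Iz$ is constant along rolling curves, where $z$ is normal to the contact plane. Thus exceptions do occur in (ii) and (iii).
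\end{remark}

\section{The Fibres of a Non Open Orbit}\label{s:fib}

Until the end of Section~\ref{ss:C} we assume that (iv) and (O1) both fail. Then $\D$ has an orbit of positive codimension in $\Sp\hM$. The projection of this orbit to $\hM$ has rank at least $m-1$. If the rank were $m-1$ everywhere, the orbit would project locally onto a hypersurface with parallel unit normal $z$, and (O1) would hold. So the orbit has an open piece $Y$ which is analytically the product of an open set $\Omega\subset\hM$ and a ball. Its fibres $Y_x\subset\Sp(T_x\hM)$ are connected and have positive codimension. By \eqref{e:vert}, they satisfy the hypothesis of the next proposition.

\begin{proposition}\label{p:alg}
Let $\cR$ be a curvature operator on $V$, $\dim V\geq3$. Let $\Sigma\subset\Sp(V)$ be a connected analytic submanifold of positive codimension, with tangent spaces $U_z$ and normal spaces $K_z$ in the sphere. Assume that
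\begin{equation}\label{e:H}
R(z,k,X,X')=0\qquad\text{for all }z\in\Sigma,\ k\in K_z,\ X,X'\perp z.
\end{equation}
Then one of the following holds.
\begin{itemize}
\item[(A)] $\Sigma$ lies in a linear hyperplane.
\item[(B)] $\Sigma$ is a hypersurface of $\Sp(V)$ on which a non-zero quadratic form vanishes.
\item[(C)] There is a constant $\kappa$ with $\cR(z\wedge k)=\kappa\,z\wedge k$ for all $z\in\Sigma$, $k\in K_z$.
\end{itemize}
\end{proposition}

The rest of this section proves the proposition. Each conclusion extends by analyticity from an open subset to all of $\Sigma$, so we may shrink $\Sigma$ freely.

Let $\alpha$, $A_k$ and $\nabla^\perp$ be the second fundamental form, the shape operators and the normal connection of $\Sigma$ in the sphere. Put $F_k(u)=(\nabla_uA)_ku$. Let $\Delta\subset U$ be the common kernel of the $A_k$, and let $U_1$ be its orthogonal complement in $U$. For $X,X'\in V$, $u,v,w\in U$ and $k\in K$, define $JX\in z^\perp$, $S_ku\in U$ and $C(u,v)\in U$ by
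\begin{gather*}
\ip{JX,X'}=R(z,X,z,X'),\qquad \ip{S_ku,v}=R(u,k,z,v),\\
\ip{C(u,v),w}=R(u,v,z,w).
\end{gather*}
Condition \eqref{e:H} says that $\cR(z\wedge k)=z\wedge Jk$. Let $b:U\to K$ be the normal component of $J|_U$, and write $b_k(u)=\ip{b(u),k}$. The identities obtained by differentiating \eqref{e:H} twice are listed in Lemma~\ref{l:id}.

We assume that (A) fails. Then $\dim\Sigma\ge1$, and
\begin{equation}\label{e:full}
\begin{gathered}
\text{over no open set does $K$ have a non-zero $\nabla^\perp$-parallel subbundle}\\
\text{on which the shape operators vanish,}
\end{gathered}
\end{equation}
because such a subbundle would be a fixed subspace orthogonal to $\Sigma$. After shrinking, $\alpha$ vanishes nowhere and $b$ has constant rank.

\subsection{Case $b\equiv0$}\label{ss:b0}

We show that (C) holds. Here $J$ preserves $U$ and $K$. The normal and tangent components of Lemma~\ref{l:id}(c) show that $J|_K$ is $\nabla^\perp$-parallel and that $A_{Jk}=JA_k-S_k$. In particular the eigenvalues of $J|_K$ are constant and its eigenbundles are parallel.

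Suppose that $Jk=\kappa k$ and $Jl=\kappa'l$ with $\kappa\neq\kappa'$. Then
\[
\kappa A_lA_k=A_lJA_k-A_lS_k,\qquad \kappa'A_lA_k=A_lJA_k-S_lA_k,
\]
so $A_lA_k=0$ by Lemma~\ref{l:id}(a). By \eqref{e:full}, we can choose the point and $k,l$ so that $A_k\neq0$ and $A_l\neq0$. Let $u$ and $u'$ be eigenvectors of $A_k$ and $A_l$ with non-zero eigenvalues. Then $\nu=\alpha(u,u)$ and $\nu'=\alpha(u',u')$ are non-zero eigenvectors of $J$ for $\kappa$ and $\kappa'$, and $A_{\nu'}u=0$.

Apply \eqref{e:2nd} to $u$ and the normal vector $\nu'$, and take the product with $\nu\wedge\nu'$. By Lemma~\ref{l:id}(a), this gives $R(\nu,\nu',\nu,\nu')=\kappa'|\nu\wedge\nu'|^2$. Exchanging the roles gives the same identity with $\kappa$, a contradiction. So $J|_K$ is a constant multiple of the identity, which is (C).

\subsection{Case $b\neq0$: the Codimension is One}

Fix $u\in U$ and put $\nu=\alpha(u,u)$. By \eqref{e:key} and Lemma~\ref{l:id}(b), there are vectors $\Xi_k\in U_1$, $k\in K$, such that
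\begin{equation}\label{e:Xi}
\alpha(\Xi_k,w)=2\ip{A_ku,w}\,b(u)+b_k(w)\,\nu\qquad\text{for all }w\in U_1.
\end{equation}
Namely, $\Xi_k=2\pi C(u,A_ku)+T\pi F_k(u)$, where $\pi$ is the projection onto $U_1$. Use \eqref{e:Xi} first for $\alpha(\Xi_k,\Xi_l)$ and then for $\alpha(\Xi_l,\pi u)$. This gives
\[
\alpha(\Xi_k,\Xi_l)\equiv2\big(2\ip{\nu,l}b_k(u)+\ip{\nu,k}b_l(\pi u)\big)\,b(u)\pmod{\R\nu}.
\]
The left side is symmetric in $k,l$. So if $\nu\wedge b(u)\neq0$, then $\nu\wedge(2b(u)-b(\pi u))=0$. For $u\in U_1$ this is absurd, hence $\nu\wedge b(\pi u)=0$ for every $u$. It is then absurd for all $u$. Therefore
\begin{equation}\label{e:par}
\alpha(u,u)\wedge b(u)=0\qquad\text{for all }u\in U.
\end{equation}

Suppose that $\operatorname{rk}b\geq2$. By \eqref{e:par} and unique factorization, $\alpha(u,u)=\ell(u)b(u)$ for a linear form $\ell\neq0$. Thus $2\alpha(u,w)=\ell(u)b(w)+\ell(w)b(u)$, and $\Delta=\ker\ell\cap\ker b$. So there is $w\in U_1\cap\ker\ell$ with $b(w)\neq0$. For this $w$, equation \eqref{e:Xi} reads
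\[
\ell(\Xi_k)\,b(w)=4\ell(u)b_k(w)\,b(u).
\]
This is false if $k=b(w)$, $\ell(u)\neq0$ and $b(u)\wedge b(w)\neq0$.

Hence $b$ has rank one. Write $b(u)=\ip{b_0,u}\nu_0$, with $\nu_0$ a unit normal field and $b_0\neq0$. By \eqref{e:par}, $\alpha(u,v)=\ip{Au,v}\nu_0$, where $A=A_{\nu_0}$.

Suppose that $\dim K\geq2$. By \eqref{e:full}, there is a normal field $k\perp\nu_0$ such that $\tau(u)=\ip{\nabla^\perp_uk,\nu_0}$ is non-zero at some point. We have $A_k=0$, $b_k=0$ and $(\nabla_uA)_k=-\tau(u)A$. At that point the Codazzi equation $\tau(u)Av=\tau(v)Au$ shows that $A$ is a non-zero multiple of $e\otimes e$, where $e$ is the vector dual to $\tau$. Formula \eqref{e:key} with $u=e$ and $l=\nu_0$ gives $S_{\nu_0}e=0$. The same formula with $u=w=e$ and both normal vectors equal to $\nu_0$ then gives $\ip{b_0,e}=0$.

On the other hand, $Jk$ is a normal field. The tangent component of Lemma~\ref{l:id}(c) is
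\[
-A_{Jk}u=S_ku+\tau(u)b_0 .
\]
Hence $e\otimes b_0$ is symmetric and $b_0\in\R e$. So $b_0=0$, a contradiction.

Thus $\Sigma$ is a hypersurface. We denote its unit normal by $k$, drop the index $k$, and regard $b$ as a non-zero tangent vector or covector. We may assume that $A$ has constant rank. It remains to prove (B).

\subsection{Subcase $A$ Invertible}\label{ss:nd}

Let $\dim V=3$, and write $\cR=\star L\star$ with $L$ a symmetric endomorphism of $V$. Condition \eqref{e:H} says that $\ip{Lz,u}=0$ for $u\in U_z$. So $\ip{Lz,z}$ is a constant $c$ on $\Sigma$. Since $b\neq0$, we have $L\neq c\,\Id$, and (B) holds.

Let $\dim V\geq4$. By Lemma~\ref{l:cubic}, $\ip{F(u),u}=3\ell(u)\ip{Au,u}$ for a one-form $\ell$. Under central projection to the affine hyperplane tangent to the sphere at $z$, the hypersurface $\Sigma$ becomes the graph
\[
y=\tfrac12\ip{Au,u}+\tfrac16\ip{F(u),u}+O(|u|^4).
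\]
It has third order contact with the quadric $y=\frac12\ip{Au,u}+\ell(u)y$. This property is projectively invariant, so Berwald's theorem gives (B).

\subsection{Subcase $A$ Not Invertible}

The Gauss map $z\mapsto k$ has locally as image a submanifold $\Sigma^*\subset\Sp(V)$. Its tangent space is $\operatorname{im}A\ne0$. Its normal space $N_k=\R z\oplus\ker A$ has dimension at least two. Its second fundamental form $h$ has trivial kernel, because $\ip{h(Au,Av),z}=\ip{Au,v}$.

The fibre of the Gauss map over $k$ lies in $\Sp(N_k)$ and has the same dimension. Hence $w\wedge\cR(w\wedge k)=0$ for all $w\in N_k$. By Lemma~\ref{l:lin}, there is a unique vector $a=a(k)$ such that
\[
\cR(w\wedge k)=w\wedge a\qquad\text{for all }w\in N_k.
\]
Write $a=\sigma k+a^\top+a^\perp$, with $a^\top$ tangent and $a^\perp$ normal to $\Sigma^*$. Since $b\neq0$, we have $a\notin\R k$.

Let $k'$ be a second point of $\Sigma^*$, and let $a'=a(k')$ and $w'\in N_{k'}$. The symmetry of $\cR$, applied to $w\wedge k$ and $w'\wedge k'$, gives
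\begin{equation}\label{e:two}
\Theta\ip{w,w'}=\ip{w,k'}\ip{a,w'}-\ip{w,a'}\ip{k,w'},\qquad\Theta=\ip{a,k'}-\ip{k,a'}.
\end{equation}
Let $k'=k(t)$ be the geodesic of $\Sigma^*$ starting at $k$ with velocity $e$. Let $w'=w'(t)$ be a normal field along it, with $w'(0)=w_0$. Then
\[
\ip{w,k'}=\tfrac{t^2}2\ip{h(e,e),w}+O(t^3),\qquad\ip{k,w'}=\tfrac{t^2}2\ip{h(e,e),w_0}+O(t^3).
\]
So $\Theta=O(t^2)$. The coefficient of $t^2$ in \eqref{e:two} is symmetric in $(w,w_0)$ on the left and skew on the right. Therefore
\begin{equation}\label{e:o2}
\Theta=\Theta_3t^3+O(t^4),\qquad h(e,e)\wedge a^\perp=0.
\end{equation}

Suppose that $a^\perp\equiv0$. Up to $O(t^2)$ we then have $\ip{w,a'}=t\ip{h(e,a^\top),w}$ and $\ip{a,w'}=-t\ip{h(e,a^\top),w_0}$. For $w_0=w$, the coefficient of $t^3$ in \eqref{e:two} is
\[
\Theta_3|w|^2=-\ip{h(e,e),w}\ip{h(e,a^\top),w}.
\]
The right side vanishes for some $w\neq0$, so $\Theta_3=0$. Hence $h(e,a^\top)=0$ whenever $h(e,e)\neq0$, and by density for all $e$. This gives $a^\top=0$, which contradicts $a\notin\R k$.

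We may thus assume that $a^\perp=\rho\nu$, with $\rho>0$ and $|\nu|=1$. By \eqref{e:o2}, $h=h_0\nu$ with $h_0$ nondegenerate. Take $w'=\nu(k(t))$ and $w\perp\nu(k)$, and put $\tau=\ip{\nabla_e^\perp\nu,w}$. The left side of \eqref{e:two} is $O(t^4)$, while
\[
\ip{w,k'}=\tfrac{t^3}6h_0(e,e)\tau+O(t^4),\qquad\ip{w,a'}=t\rho\tau+O(t^2).
\]
It follows that $(\frac16-\frac12)\rho\,h_0(e,e)\tau=0$. So $\nu$ is parallel in the normal bundle, and $V_2=N_k\cap\nu^\perp$ is a fixed non-zero subspace.

Let $V_1=V_2^\perp$. Both $\Sigma^*$ and $\Sigma_1=\nu(\Sigma^*)$ are hypersurfaces of $\Sp(V_1)$ with invertible shape operator. In particular each of them spans $V_1$. Since $\Sigma\subset\R\Sigma_1+V_2$, it suffices to prove (B) for $\Sigma_1$.

The hypersurface $\Sigma_1$ has normal $k$ and satisfies \eqref{e:H} for the restriction of the tensor $R$ to $V_1$. Its vector $b$ is $a^\top$. If $a^\top\not\equiv0$, Section~\ref{ss:nd} applies. If $a^\top\equiv0$, then $\sigma$ is constant by Section~\ref{ss:b0}. In that case fix a unit vector $w\in V_2$, and consider the symmetric operator $\mu X=\cR(w\wedge X)w-\sigma X$. We have $\mu k=\rho\nu$ on $\Sigma^*$. So $\mu$ restricts to an automorphism of $V_1$, and $\ip{\mu^{-1}\nu,\nu}=0$ on $\Sigma_1$. This completes the proof of Proposition~\ref{p:alg}.\qed

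\section{The Geometry of $\hM$ below a Non Open Orbit}\label{s:geo}

We return to $Y\to\Omega$. Each of (A), (B), (C) holds for $Y_x$ on a closed set of points $x\in\Omega$, and these three sets cover $\Omega$. After shrinking $\Omega$, we may assume that one of the properties holds for all $x$. In the cases (B) and (C) we may also assume that no $Y_x$ lies in a hyperplane.

Consider a tangent vector to $Y$ at $z$, with horizontal part $X$ and vertical part $\nabla z$. The component of $\nabla z$ in $K_z$ depends only on $X$. It vanishes for $X\perp z$, because $\D$ is tangent to $Y$. So there is a linear form $\phi_z$ on $K_z$, analytic in $z$, such that
\begin{equation}\label{e:phi}
\ip{\nabla z,k}=-\phi_z(k)\ip{X,z}\qquad\text{for all }k\in K_z .
\end{equation}

\subsection{Case (A)}

\begin{proposition}\label{p:A}
In case {\rm(A)}, condition {\rm(O2)} holds.
\end{proposition}

\begin{proof}
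After shrinking $\Omega$, the spaces $\cB_x=Y_x^\perp$ form an analytic distribution with $0<\operatorname{rk}\cB<m$. Let $w$ be a section of $\cB$. Then $w(x)\in K_z$ for $z\in Y_x$. Differentiating $\ip{w,z}=0$ along $Y$ and using \eqref{e:phi}, we find $\ip{\nabla_Xw,z}=\phi_z(w)\ip{X,z}$ for all $X$. Thus $\phi_z(w)$ is an eigenvalue of the adjoint of $\nabla w$. As $Y_x$ is connected, it is a number $\lambda(w)$ independent of $z\in Y_x$. This is \eqref{e:tw}.
\end{proof}

\subsection{Case (B)}

\begin{proposition}\label{p:B}
In case {\rm(B)}, condition {\rm(O3)} holds.
\end{proposition}

\begin{proof}
Let $q(z)=\ip{Lz,z}$ be a non-zero quadratic form vanishing on $Y_x$. Since $Y_x$ lies in no hyperplane, $q$ has rank at least three and is irreducible. Since $Y_x$ is a hypersurface, it is Zariski dense in the projective quadric. So $q$ divides every homogeneous polynomial vanishing on $Y_x$. In particular $L$ is unique up to a factor, and locally it can be chosen analytic in $x$.

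Define $\mathbf q(z)\in T_x\hM$ by $\ip{\mathbf q(z),X}=\ip{(\nabla_XL)z,z}$. As $\D$ is tangent to $Y$, the polynomial $z\wedge\mathbf q(z)$ vanishes on $Y_x$. So it equals $q(z)\beta(z)$, where $\beta$ is linear and $z\wedge\beta(z)=0$. By Lemma~\ref{l:lin}, $\beta(z)=z\wedge\gamma$ for a vector $\gamma$. Then $\mathbf q(z)-q(z)\gamma=2\lambda(z)z$ for a linear form $\lambda$. Regarding $\gamma$ as a one-form, we obtain
\[
\ip{(\nabla_XL)Z,Z}=\gamma(X)\ip{LZ,Z}+2\lambda(Z)\ip{X,Z}\qquad\text{for all }X,Z.
\]
The forms $\gamma$ and $\lambda$ are unique, hence analytic. One more differentiation gives, for $X,X'\perp Z$,
\[
-\ip{[\cR(X\wedge X'),L]Z,Z}=d\gamma(X,X')\ip{LZ,Z}.
\]
The left side vanishes when $Z$ is an eigenvector of $L$. Let $(e_i)$ be an orthonormal eigenbasis. For any $i,j$ there is $l\neq i,j$ with $Le_l\neq0$, so $d\gamma(e_i,e_j)=0$. Thus $\gamma=df$ locally, and $e^{-f}L$ is a Benenti tensor. It is not a multiple of $\Id$, because $q$ vanishes on $Y_x$.
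\end{proof}

\subsection{Case (C)}\label{ss:C}

\begin{proposition}\label{p:C}
In case {\rm(C)}, condition {\rm(O2)} or {\rm(O4)} holds.
\end{proposition}

Suppose first that $\phi\equiv0$. Then all horizontal vectors are tangent to $Y$. As $\hg$ is analytic, the restricted holonomy group is not transitive on the unit sphere. The theorems of de Rham and Simons give (O2) or (O4).

We may therefore assume that $\phi$ vanishes nowhere on $Y$, and we shall prove (O2). Since (O1) fails, Schur's lemma allows us to assume that $\cR$ is nowhere a multiple of $\Id$ on $\Omega$. We may also assume that the Lie algebras
\[
\fg_x=\{\theta\in\so(T_x\hM)\ :\ \theta z\in U_z\text{ for all }z\in Y_x\}
\]
form an analytic vector bundle. Note that $\fg_x$ is the orthogonal complement of the bivectors $z\wedge k$, $z\in Y_x$, $k\in K_z$.

Let $\theta$ be a section of $\fg$. The flow $e^{t\theta}$ locally preserves $Y$ and the normal spaces of its fibres. Apply \eqref{e:phi} to the image of a curve under this flow and differentiate in $t$. We obtain
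\begin{equation}\label{e:flow}
\frac d{dt}\Big|_{t=0}\ \phi_{e^{t\theta}z}(e^{t\theta}k)\,e^{t\theta}z=-\Psi_\theta(z\wedge k),
\end{equation}
where the linear map $\Psi_\theta:\Lambda^2T_x\hM\to T_x\hM$ is defined by $\ip{\Psi_\theta\beta,X}=\ip{\nabla_X\theta,\beta}$. For $\theta\in\fg_x$ we define $\Psi_\theta$ by means of any extension.

Fix $x$ and write $V=T_x\hM$. Call $(V_1,\fh)$ \emph{admissible} if $V_1\subset V$ has dimension at least two and $\fh\subset\fg_x\cap\so(V_1)$ is the isotropy algebra of an irreducible symmetric space with tangent space $V_1$.

Admissible pairs exist. Indeed, by (C), the non-zero curvature operator $\cR-\kappa\,\Id$ takes its values in $\fg_x$, so Simons' theorem provides an irreducible algebra $\fh_1\subset\so(V_1)$. If it is transitive on $\Sp(V_1)$, then $\so(V_1)z=\fh_1z$ for all $z$, and $(V_1,\so(V_1))$ is admissible. Otherwise $(V_1,\fh_1)$ is admissible.

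Given an admissible pair, let $H$ be the compact connected group of $\fh$ and let $V'=V_1^\perp$. We denote by $z_1,k_1$ the components of $z,k$ in $V_1$. Since $Y_x$ lies in no hyperplane, $z_1\neq0$ on a dense subset of $Y_x$.

\begin{lemma}\label{l:inv}
For an admissible pair, $z\in Y_x$ and $k\in K_z$, one has $\phi_{hz}(hk)=\phi_z(k)$ for $h\in H$ near the identity. Consequently
\begin{equation}\label{e:Psi}
\Psi_\theta(z\wedge k)=-\phi_z(k)\,\theta z\qquad\text{for all }\theta\in\fh.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $z_1\neq0$. We use the restricted root decomposition of the symmetric pair $\fh\oplus V_1$, see \cite{Helgason}. As $k\perp\fh z$, the vectors $z_1$ and $k_1$ commute. So they lie in a maximal abelian subspace $\ft\subset V_1$. The orthogonal complement $\mathfrak m$ of the isotropy algebra $\fh_z$ is the sum of the root spaces $\fh_\lambda$ with $\lambda(z_1)\neq0$.

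Let $\theta$ be a suitably normalized non-zero element of such a root space, and let $y_\lambda\in\ft$ be dual to $\lambda$. Then $e^{t\theta}$ fixes $\ker\lambda\oplus V'$ pointwise and rotates the plane spanned by $y_\lambda$ and $\theta y_\lambda$ through the angle $t$. Put $z(t)=e^{t\theta}z$, $k(t)=e^{t\theta}k$ and $\varphi(t)=\phi_{z(t)}(k(t))$. The area element of the rotating plane is fixed, so $z(t)\wedge k(t)$ is a trigonometric polynomial of degree at most one.

Identify the plane with $\mathbb C$, so that $z(t)$ projects to a non-zero real multiple of $e^{it}$. Integrating \eqref{e:flow} and projecting, we get
\[
\varphi(t)e^{it}=c_0+c_1t+c_2e^{it}+c_3e^{-it}
\]
for small $t$, with complex constants $c_j$. Since $\varphi$ is real, $c_0=c_1=c_3=0$, and $\varphi$ is constant.

The same argument applies at $(hz,hk)$. So the function $h\mapsto\phi_{hz}(hk)$ is annihilated by the left invariant fields in $\mathfrak m$. It remains to see that $\mathfrak m$ generates $\fh$. The subalgebra it generates is normalized by $\fh_z$ and by $\mathfrak m$, so it is an ideal. The complementary ideal lies in $\fh_z$. It therefore annihilates $Hz_1$, which spans $V_1$, and so it is zero.
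\end{proof}

\begin{lemma}\label{l:so}
If $(V_1,\fh)$ is admissible, then $\so(V_1)\subset\fg_x$.
\end{lemma}

\begin{proof}
Let $(\theta_j)$ be an orthonormal basis of $\fh\subset\Lambda^2V$. By irreducibility, $\sum\theta_j^2=-c\,\Id$ on $V_1$ with $c>0$. By \eqref{e:Psi}, the linear map $\Psi=c^{-1}\sum\theta_j\Psi_{\theta_j}$ satisfies
\begin{equation}\label{e:Psi2}
\Psi(z\wedge k)=\phi_z(k)z_1\qquad\text{for all }z\in Y_x,\ k\in K_z.
\end{equation}
By Lemma~\ref{l:inv}, $h^{-1}\Psi(hz\wedge hk)=\phi_z(k)z_1$ for $h$ near the identity. By analyticity this holds for all $h\in H$. After averaging over $H$, we may thus assume in \eqref{e:Psi2} that $\Psi:\Lambda^2V\to V_1$ is $H$-equivariant.

Let $\ft\subset V_1$ be maximal abelian. Restricting $\Psi$ and projecting onto $\ft$ gives a map
\[
\Lambda^2\ft\oplus(\ft\wedge V')\oplus\Lambda^2V'\longrightarrow\ft
\]
which is equivariant under the Weyl group. By Steinberg's theorem, it vanishes on the first and third summands, and on the second it is $y\wedge v\mapsto\ip{\xi,v}y$ for some $\xi\in V'$. The vector $\xi$ does not depend on $\ft$, since all such subspaces are conjugate under $H$. Choosing $\ft$ to contain $z_1$ and $k_1$, we obtain
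\[
\phi_z(k)z_1=\ip{\xi,k}z_1-\ip{\xi,z}k_1 .
\]
As $\phi\neq0$, we have $\xi\neq0$, and so $\ip{\xi,z}\neq0$ on a dense subset of $Y_x$. Hence $z_1\wedge k_1=0$ for all $z$ and $k$, which is the assertion.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{p:C}]
For each $x$, choose a subspace $V_1$ of maximal dimension such that $\so(V_1)\subset\fg_x$. Then $\dim V_1\geq2$ by Lemma~\ref{l:so}, and $V_1\neq T_x\hM$ because $Y_x$ has positive codimension. The choice can be made by a semialgebraic function of $\fg_x$. Such a function is analytic on each member of a finite stratification \cite{BCR}, and $x\mapsto\fg_x$ maps some open set into a single stratum. After shrinking $\Omega$, the spaces $\cB=V_1^\perp$ thus form an analytic distribution.

Let $z\in Y_x$ with $z_1\neq0$, and let $k\in K_z$. Then $k_1=cz_1$ for some $c$, and $w=k-cz$ belongs to $\cB_x$. Extend $w$ to a section of $\cB$, and let $\theta$ be a section of $\so(V_1)$. As $\theta w=0$, formula \eqref{e:Psi} for the admissible pair $(V_1,\so(V_1))$ gives
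\[
\phi_z(k)\ip{\theta z,X}=-\ip{\nabla_X\theta,z\wedge w}=\ip{\theta z,\nabla_Xw}.
\]
Replacing $(z,k)$ by $(hz,hk)$, with $h\in SO(V_1)$ near the identity, changes neither $w$ nor $\phi_z(k)$. The vectors $\theta hz$ span $V_1$. So $\nabla_Xw-\phi_z(k)X\in\cB_x$ for all $X$.

It remains to check that the vectors $w$ obtained in this way span $\cB_x$. Suppose that a non-zero $w_0\in\cB_x$ is orthogonal to all of them. Then $\so(V_1\oplus\R w_0)$ is orthogonal to all the bivectors $z\wedge k=z\wedge w$, contrary to the maximality of $V_1$. Hence \eqref{e:tw} holds, and so does (O2).
\end{proof}

\subsection{Converse to the Results of this Section}

\begin{proposition}\label{p:conv}
If one of {\rm(O1)--(O4)} holds, then $\D_n$ is not completely controllable for any $n$ with $2\leq n<m$. In particular {\rm(i)} fails.
\end{proposition}

\begin{proof}
It suffices to find, over some open set, a non-constant first integral of $\D_n$ or a submanifold of positive codimension to which $\D_n$ is tangent.

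In case (O1), take the $n$-planes tangent to the hypersurface, as in \cite{MKC}.

In case (O2), if $n\leq\operatorname{rk}\cB$, take the $n$-planes tangent to a leaf of $\cB$. If $n>\operatorname{rk}\cB$, take those which contain $\cB$. To see that they are preserved, let $z$ be a parallel field orthogonal to the plane along a curve tangent to $\D_n$, and let $(w_j)$ be a frame of $\cB$. By \eqref{e:tw}, the functions $\ip{w_j,z}$ satisfy a homogeneous linear system of differential equations.

In case (O3), formula \eqref{e:ben} shows that $\ip{Lz,z}$ is constant for every such field $z$. So the trace of $\ip{L\cdot,\cdot}$ on $P^\perp$ is a non-constant first integral.

In case (O4) with $n=m-1$, use the fact that the restricted holonomy group has no open orbit in the unit sphere. If $n\leq m-2$, the trace of $\ip{\cR\cdot,\cdot}$ on $\Lambda^2P$ is a first integral. Suppose that it is constant, and let $\kappa_{ij}$ be the sectional curvatures of the planes of any orthonormal basis. Comparing coordinate $n$-planes gives $\kappa_{ik}+\kappa_{jl}=\kappa_{il}+\kappa_{jk}$ for distinct indices. So $\kappa_{ij}=p_i+p_j$ for some numbers $p_i$, and a second comparison shows that they are all equal. Then $\hM$ has constant curvature and (O1) holds.
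\end{proof}

\section{Controllable Rollings in Codimension One}\label{s:con}

In this section $n=m-1$ and $\D_{m-1}$ is completely controllable. By analyticity, the fields $\hat E_v,\hat\theta^*$ of Section~\ref{ss:br} are bracket generating at every point of $O(\hM)$. The fields $\sL_v,\sV_\theta$ project onto a spanning set of $TO(M)$. So they are bracket generating at $(p,\hat p)$ as soon as the values of their Lie algebra at that point contain $\{0\}\times T_{\hat p}O(\hM)$.

\subsection{Case of Space Forms}

\begin{proposition}\label{p:sf}
Assertion {\rm(ii)} of Theorem~\ref{main} holds.
\end{proposition}

\begin{proof}
Let $M$ have constant curvature $1/\varepsilon$. Let $v,w\in\R^n$ be orthonormal and let $\theta=v\wedge w$. By \eqref{e:str},
\[
Z:=\sV_\theta-\varepsilon[\sL_v,\sL_w]=\hat\theta^*-\varepsilon[\hat E_v,\hat E_w],\qquad
[Z,\sL_v]=\hat E_w-\varepsilon[[\hat E_v,\hat E_w],\hat E_v].
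\]
The right sides are vector fields on $O(\hM)$. They depend polynomially on $\varepsilon$ and are bracket generating for $\varepsilon=0$. At a fixed frame $\hat p$, they are therefore bracket generating for all but finitely many $\varepsilon$.

For these $\varepsilon$, every state with contact plane $\hat p(\R^n)$ has an open orbit. Every orbit contains such a state, because $\D_{m-1}$ is completely controllable and $M$ is complete. As $Q$ is connected, there is only one orbit.
\end{proof}

\subsection{Case of Generic Metrics}

\begin{proposition}\label{p:gen}
Assertion {\rm(iii)} and the last assertion of Theorem~\ref{main} hold.
\end{proposition}

\begin{proof}
Let $x\in M$ and let $\hat C\subset\hM$ be compact. Let $\mathcal U(x,\hat C)$ be the set of metrics on $M$ for which $\D_R$ is bracket generating at every state above $\{x\}\times\hat C$. By compactness, finitely many brackets suffice for a given metric, so this set is open.

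To see that it is dense, fix a metric $g$, an orthonormal frame $p$ at $x$ and an even integer $j\geq2$. Let $g_\Lambda$ be the metrics of Lemma~\ref{l:jet}. With the notations of that lemma, consider the field
\[
\sL_w+\sV_\theta-\Lambda^{-1}\big(\mathsf w(\sL)-\sL_{w_0}-\sV_{\theta_0}\big).
\]
We have $\mathsf w(\sL)=\mathsf w(E)+\mathsf w(\hat E)$. So this field is tangent to $\{p\}\times O(\hM)$, and it restricts there to $\hat E_w+\hat\theta^*+\Lambda^{-1}\hat Z$, where $\hat Z$ does not depend on $\Lambda$. Let $(w,\theta)$ run through a basis of $\R^n\oplus\so(n)$. For large $\Lambda$, these restrictions are bracket generating at all frames above $\hat C$.

Fix such a $\Lambda$. Let $\chi$ be a compactly supported function equal to $1$ near $0$. The metric $\exp\big(2\Lambda\chi(y/\delta)|y|^{j+2}\big)g$ agrees with $g_\Lambda$ near $x$, so it belongs to $\mathcal U(x,\hat C)$. It tends to $g$ in $C^{j+1}$ as $\delta\to0$. Since $j$ is arbitrary, $\mathcal U(x,\hat C)$ is dense.

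Now intersect these sets over a countable dense set of points $x$ and a compact exhaustion of $\hM$. Every rolling orbit projects onto an open subset of $M$. So, for a metric in the intersection, every orbit is open, and there is only one. If $\hM$ is compact, every orbit projects onto $M$, and the single set $\mathcal U(x,\hM)$ suffices.
\end{proof}

\section{Appendix}

The first two lemmas use the hypothesis \eqref{e:H} and the notations of Section~\ref{s:fib}. We put $G_ku=S_ku-JA_ku$.

\begin{lemma}\label{l:id}
Let $u,w\in U$, $k,l,l'\in K$ and $\nu=\alpha(u,u)$.
\begin{itemize}
\item[(a)] $S_k$ is symmetric, $S_lA_k=A_lS_k$, and $R(z,u,l,l')=R(u,k,l,l')=0$.
\item[(b)] Every $S_l$ preserves $U_1$ and $\Delta$. There is a symmetric endomorphism $T$ of $U_1$ such that $S_l=A_lT$ on $U_1$ for all $l$.
\item[(c)] For a normal field $k$, one has $\partial_u(Jk)\equiv G_ku+J\nabla^\perp_uk$ modulo $\R z$.
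\item[(d)] Modulo $z\wedge V$,
\begin{equation}\label{e:2nd}
\cR\big(\nu\wedge k-2u\wedge A_ku-z\wedge F_k(u)\big)\equiv\nu\wedge Jk+2u\wedge G_ku .
\end{equation}
\item[(e)] One has
\begin{equation}\label{e:key}
\ip{2A_lC(u,A_ku)+S_lF_k(u),w}=2\ip{A_ku,w}b_l(u)+\ip{A_lu,u}b_k(w).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The Bianchi identity and \eqref{e:H} show that $S_k$ is symmetric and that $R(z,u,l,l')=0$. Move $z$ along the geodesic of $\Sigma$ with velocity $u$, and transport $k$ by $\nabla^\perp$. Put $a=Jk$. The derivative of $\cR(z\wedge k)=z\wedge a$ is
\begin{equation}\label{e:1st}
\cR(u\wedge k)=\cR(z\wedge A_ku)+u\wedge a+z\wedge\dot a .
\end{equation}
Its product with $z\wedge X$, $X\perp z$, gives $\dot a\equiv G_ku$, and hence (c). Its product with $l\wedge l'$ gives $R(u,k,l,l')=0$. Its product with $w\wedge l$ gives
\[
R(u,k,w,l)=\ip{S_lA_ku,w}+\ip{u,w}\ip{Jk,l}.
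\]
The left side is unchanged when $(u,k)$ and $(w,l)$ are exchanged. So $S_lA_k=A_lS_k$, and (a) is proved.

The space $U_1$ is the sum of the images of the $A_k$. By (a), $S_l$ preserves it, and therefore preserves $\Delta$. For $u_i\in U_1$, set $T\sum A_{k_i}u_i=\sum S_{k_i}u_i$. The identity $A_l\sum S_{k_i}u_i=S_l\sum A_{k_i}u_i$ shows that $T$ is well defined and that $A_lT=S_l$. For $u,w\in U_1$,
\[
\ip{TA_ku,A_lw}=\ip{A_ku,S_lw}=\ip{A_ku,TA_lw},
\]
which proves (b).

The second derivative of $z\wedge k$ is $\nu\wedge k-2u\wedge A_ku-z\wedge F_k(u)$ modulo $z\wedge K$, and $\cR$ maps $z\wedge K$ into $z\wedge V$. The second derivative of $z\wedge a$ is $\nu\wedge a+2u\wedge\dot a$ modulo $z\wedge V$. This proves (d).

Finally, take the product of \eqref{e:2nd} with $w\wedge l$. On the left we have $R(\nu,k,w,l)=0$ and $R(z,F_k(u),w,l)=\ip{S_lF_k(u),w}$. Formula \eqref{e:1st} for $(w,l)$ gives
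\[
R(u,A_ku,w,l)=\ip{C(u,A_ku),A_lw}+\ip{u,w}b_l(A_ku)-\ip{A_ku,w}b_l(u).
\]
The right side contributes $-\ip{A_lu,u}b_k(w)-2\ip{u,w}b_l(A_ku)$. The terms in $\ip{u,w}$ cancel, and \eqref{e:key} remains.
\end{proof}

\begin{lemma}\label{l:cubic}
Let $\Sigma$ be a hypersurface of dimension $r\geq2$, with $A$ invertible and $b\neq0$. Write $A(u,v)=\ip{Au,v}$ and $F(u,v,w)=\ip{(\nabla_uA)v,w}$. Then $F=\ell\cdot A$ for a one-form $\ell$, where
\[
(\ell\cdot A)(u,v,w)=\ell(u)A(v,w)+\ell(v)A(u,w)+\ell(w)A(u,v).
\]
\end{lemma}

\begin{proof}
The tensor $F$ is symmetric by the Codazzi equation. Put $\tilde b=A^{-1}b$. Then \eqref{e:key} becomes
\[
2C(u,Au)=2b(u)u+A(u,u)\tilde b-TF(u).
\]
The product of \eqref{e:2nd} with $v\wedge Av$ is
\[
2R(u,Au,v,Av)+\ip{C(v,Av),F(u)}=2A(u,v)\ip{Gu,v}-2\ip{u,v}\ip{Gu,Av}.
\]
The expressions $R(u,Au,v,Av)$, $\ip{Gu,Av}$ and $\ip{TF(v),F(u)}$ are symmetric in $u,v$. Taking the skew part, we obtain a two-form $\omega$ such that
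\begin{multline}\label{e:V}
b(v)F(u,u,v)-b(u)F(u,v,v)\\
+\tfrac12A(v,v)F(u,u,\tilde b)-\tfrac12A(u,u)F(v,v,\tilde b)=A(u,v)\,\omega(u,v).
\end{multline}

Every tensor $\ell\cdot A$ satisfies \eqref{e:V}, with $\omega(u,v)=2\ell(u)b(v)-2\ell(v)b(u)$. Write $F=\ell\cdot A+F_0$, with $F_0$ trace-free with respect to the form $A$. Then $F_0$ satisfies \eqref{e:V} for some two-form $\omega_0$. The $A$-trace in $v$ gives $(1+\frac r2)F_0(u,u,\tilde b)=0$. The operator $\sum(A^{-1})_{ij}\partial_{u_i}\partial_{v_j}$ then annihilates the left side and maps the right side to $(r+2)\omega_0$. So $\omega_0=0$, and
\[
b(v)F_0(u,u,v)=b(u)F_0(u,v,v).
\]
Let $w\in\ker b$. Taking $u=w$ gives $F_0(w,w,\cdot)=0$. Taking $u=v+w$ then gives $F_0(w,\cdot,\cdot)=0$. Hence $F_0=c\,b\otimes b\otimes b$ for some $c$.

The symmetric operators $A$ and $S$ commute. Let $(e_i)$ be a common orthonormal eigenbasis, with eigenvalues $\lambda_i$ and $s_i$. Formula \eqref{e:key} with $u=e_i$ and $w=e_j$ reads $s_jF_{iij}=(1+2\delta_{ij})\lambda_ib_j$. Equivalently,
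\[
c\,s_jb_jb_i^2=(1+2\delta_{ij})\lambda_i(b_j-s_j\ell_j).
\]
If $b_j\neq0$, the first formula shows that $s_j\neq0$. If also $c\neq0$, the second gives $b_j^2/\lambda_j=3b_i^2/\lambda_i$ for $i\neq j$. Then $b_i\neq0$, and exchanging $i$ and $j$ gives a contradiction. So $c=0$.
\end{proof}

\begin{lemma}\label{l:lin}
Let $N\subset V$ be a subspace of dimension at least two. Let $\beta:N\to\Lambda^2V$ be linear, with $w\wedge\beta(w)=0$ for all $w$. Then there is a unique $a\in V$ such that $\beta(w)=w\wedge a$ for all $w\in N$.
\end{lemma}

\begin{proof}
Let $(w_i)$ be a basis of $N$. The solutions of $\beta(w_i)=w_i\wedge a$ form a line $a_i+\R w_i$. Polarization gives $w_i\wedge w_j\wedge(a_i-a_j)=0$, so these lines meet pairwise. Their directions are linearly independent, so they have exactly one common point.
\end{proof}

\begin{lemma}\label{l:jet}
Let $y$ be the normal coordinates of $(M,g)$ defined by an orthonormal frame $p$, and let $j\geq2$ be even. Put $g_\Lambda=\exp(2\Lambda|y|^{j+2})g$ near $y=0$. For every $(w,\theta)\in\R^n\oplus\so(n)$, there are a Lie polynomial $\mathsf w$ in $n$ variables and a pair $(w_0,\theta_0)$, both independent of $\Lambda$, such that the standard horizontal fields of $g_\Lambda$ satisfy
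\[
\mathsf w(E)=\Lambda(E_w+\theta^*)+E_{w_0}+\theta_0^*\qquad\text{at }p.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and let $\cR^{(i)}$ be the $i$-th covariant derivative of $\cR^M$ in the direction $v$. By \eqref{e:str} and induction, $(\operatorname{ad}E_v)^s[E_a,E_{a'}]$ has the components
\begin{equation}\label{e:word}
\big(-s\,\cR^{(s-1)}(a\wedge a')v,\ \cR^{(s)}(a\wedge a')\big)\in\R^n\oplus\so(n),
\end{equation}
up to polynomials in the $\cR^{(i)}$ with $i\leq s-2$.

Let $\mathsf H(y)$ be the Euclidean Hessian of $|y|^{j+2}$. It is homogeneous of degree $j$, and positive definite for $y\neq0$. Replacing $g$ by $g_\Lambda$ changes the connection by $O(|y|^{j+1})$. By the formula for a conformal change, it changes $\cR^M(a\wedge a')$ by
\[
-\Lambda\big(\mathsf H(y)a\wedge a'+a\wedge\mathsf H(y)a'\big)+O(|y|^{j+2}).
\]
At $p$, the derivatives $\cR^{(i)}$ with $i<j$ or $i=j+1$ are therefore unchanged, while $\cR^{(j)}$ changes by $\Lambda P_v$ with $P_v$ negative definite on $\so(n)$.

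Thus the brackets with $s=j$ and $s=j+1$ are affine in $\Lambda$ at $p$. By \eqref{e:word}, their coefficients of $\Lambda$ are $(0,P_v(a\wedge a'))$ and $(-(j+1)P_v(a\wedge a')v,0)$. As $a,a'$ vary, these span $v^\perp\oplus\so(n)$. As $v$ also varies, they span $\R^n\oplus\so(n)$. Take for $\mathsf w$ a suitable linear combination of these brackets.
\end{proof}

\end{document}
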